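\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Multigrid methods for banded multilevel Toeplitz systems with arbitrary size reduction: the symbols that admit optimal local V-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the nonnegative trigonometric polynomials $f$ in $d$ variables whose Toeplitz matrices admit a uniformly convergent local multigrid cycle of V-type. By this we mean a Galerkin method with a bounded number of point relaxations per level, geometrically decreasing sizes, and basis vectors whose supports have convex hulls of bounded average overlap on each level. Coarse grids and projectors are otherwise arbitrary. Such a method exists if and only if every zero $z$ of $f$ is quasi-elliptic, that is, $f(z+u)$ is comparable for small $u$ to a sum of even powers of independent linear forms. In that case we construct a method of linear cost, with one Toeplitz-preserving V-cycle for each component of the zero set, by letting the size reduction be an integer matrix that depends on the level. We also give a symbol with a single zero of finite order for which every uniformly convergent cycle of point relaxations on a local hierarchy has polynomially superlinear cost, whatever the number of recursive calls.
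\end{abstract}

\noindent{\bf AMS SC:} 65N55, 65F10, 15B05.

\section{Introduction}\label{intro}

Multigrid is the standard remedy for the ill-conditioning of Toeplitz matrices whose generating function has zeros. It is especially important for multilevel matrices, where matrix algebra preconditioners cannot in general give an optimal convergence rate \cite{NSV}. For a banded matrix of order $N$, the goal is an iteration that costs $O(N)$ operations and converges at a rate independent of $N$.

Since \cite{FS}, projectors have been designed from the zeros of the symbol. This approach gives two-grid bounds for Toeplitz matrices \cite{CCS,Ser} and, under conditions on the projector, V-cycle bounds for matrix algebras \cite{ADS,AD}; see \cite{BDFF} for block symbols. The conditions cannot be met when two zeros are mirror points. Donatelli, Serra-Capizzano and Sesana \cite{DSS} showed that this failure is due to halving the size, and that a reduction by another factor $g$ can remove it. They left the multilevel case and the V-cycle for later research. Sufficient V-cycle conditions for univariate circulants and general $g$ were given in \cite{CDRT1}, different factors along different axes were used in \cite{CDRT2}, and coarsening along special directions of anisotropy was studied in \cite{FH}. Another remedy for several zeros is a separate coarse correction for each of them \cite{HS}.

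These works, like the general criteria in \cite{NN}, test a given hierarchy. The observation of \cite{DSS} raises a different question. \emph{Which failures can be cured by a better size reduction, and which belong to the symbol?}

In this paper we answer it for banded symbols in any dimension, for cycles that use point smoothers and visit each level a bounded number of times. The hierarchy must be local: the sizes decrease geometrically, and on each level the convex hulls of the supports of the basis vectors have total volume $O(N)$. It need not have any Toeplitz structure. The answer (Theorem~\ref{main}) is that a uniformly convergent cycle exists exactly when, near every zero $z$,
\[
 f(z+u)\asymp (v_1\cdot u)^{2m_1}+\dots+(v_{d'}\cdot u)^{2m_{d'}}
\]
with linearly independent vectors $v_1,\dots,v_{d'}$. The directions may be irrational, directions and orders may differ from one zero to another, and mirror points play no role. The positive half is proved for the Toeplitz matrices themselves, boundary included. The negative half shows that for $d\ge2$ one zero of finite order can defeat every choice of grids and projectors in this class. For some such symbols, additional recursive calls do not restore linear cost either (Theorem~\ref{cost}). We know of no earlier characterization of this kind.

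Sections~\ref{sec:toep} and~\ref{sec:mg} introduce the matrices and the methods and state the theorems. Section~\ref{sec:proj} constructs the size reductions and the projectors, and Section~\ref{sec:conv} proves convergence. The lower bounds are proved in Section~\ref{sec:path}. Examples follow in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:final}.

\section{Multilevel Toeplitz matrices and the zeros of the symbol}\label{sec:toep}

Throughout, $f(x)=\sum_r a_r\ee^{\ii r\cdot x}$ is a nonnegative trigonometric polynomial on $\T^d=\R^d/2\pi\Z^d$, not identically zero. Integrals over a torus use the normalized Haar measure. We write $\|\cdot\|$ for the Euclidean norm of grid vectors and the induced matrix norm, and $B_C$ for the closed ball of radius $C$ about the origin. The notations $\lesssim$ and $\asymp$ hide constants independent of the size of the system and of the level.

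For a bounded set $\Omega\subset\R^d$ put
\[
 A=T_\Omega(f)=[a_{r-s}]_{r,s\in\Omega\cap\Z^d},\qquad N=\#(\Omega\cap\Z^d).
\]
The cube $\Omega=(0,n+1)^d$ gives the usual $d$-level Toeplitz matrix $T_n(f)$, with $N=n^d$. Vectors are extended by zero to $\Z^d$. With $\hat u(x)=\sum_r u_r\ee^{\ii r\cdot x}$ we have
\[
 \langle u,w\rangle_A:=w^HAu=\int_{\T^d}f\,\hat u\,\overline{\hat w},
\]
so $A$ is positive definite. The integral defines $\langle u,w\rangle_A$ for all $u,w\in\ell^2(\Z^d)$. Translating $f$ amounts to a diagonal unitary similarity. A change of variables in $GL_d(\Z)$ amounts to relabelling the unknowns, and preserves the convexity of $\Omega$.

\begin{definition}
A zero $z$ of $f$ is \emph{quasi-elliptic} if there are $1\le d'\le d$, linearly independent $v_1,\dots,v_{d'}\in\R^d$ and positive integers $m_1,\dots,m_{d'}$ such that, for all small $u$,
\begin{equation}\label{qe}
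 f(z+u)\asymp\mu(u):=\sum_{j=1}^{d'}(v_j\cdot u)^{2m_j}.
\end{equation}
\end{definition}

Such a zero is isolated exactly when $d'=d$.

\section{Multigrid methods}\label{sec:mg}

A \emph{hierarchy} for $T_n(f)$ is a finite list $\B_0,\B_1,\dots$ of finite families of nonzero vectors of $\mathbb C^N$. In a Galerkin multigrid method with projectors $P_0,P_1,\dots$, the family $\B_k$ consists of the columns of $P_0\cdots P_{k-1}$. For a vector $\varphi$, let $\vol(\varphi)$ be the volume of the convex hull of $\supp\varphi+[0,1]^d$.

\begin{definition}
A sequence of hierarchies, one for each $n$, is \emph{local} if there are $C_0$ and $\eta<1$ such that, for all $n$ and $k$,
\begin{equation}\label{local}
 \#\B_k\le C_0\,\eta^kN,\qquad \sum_{\varphi\in\B_k}\vol(\varphi)\le C_0N .
\end{equation}
\end{definition}

The usual geometric hierarchies and those of \cite{DSS} are local. The definition also permits unstructured grids, several unknowns per coarse node, supports whose shapes and orientations vary within a level, and any dependence on $n$.

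Fix $\alpha>0$. A \emph{point relaxation} at level $k$ is a step that changes the error $e$ into $e'=e-\sum_{\varphi\in\B_k}c_\varphi\varphi$, with coefficients that depend on $e$ and satisfy
\begin{equation}\label{relax}
 \|e\|_A^2-\|e'\|_A^2\ge\alpha\sum_{\varphi\in\B_k}|c_\varphi|^2\|\varphi\|_A^2 .
\end{equation}
Let $A_k$ be the Galerkin matrix of $\B_k$, or of a subfamily. Expanding the left-hand side shows that \eqref{relax} holds with $\alpha=1$ for a Gauss--Seidel sweep, for Richardson with $0<\omega\le1/\|A_k\|$, and for damped Jacobi with $\omega>0$ and $\omega A_k\le\operatorname{diag}A_k$.

A \emph{cycle} is a sequence of point relaxations, $\nu_k$ of them at level $k$. Its convergence factor is $\rho_n=\sup\|e_{\rm out}\|_A/\|e_{\rm in}\|_A\le1$. It is of \emph{V-type} if the $\nu_k$ are bounded independently of $k$ and $n$. The multigrid method with $\theta$ recursive calls is a cycle with $\nu_k\asymp\theta^k$. An exact solve on a coarsest level of bounded size is included, since it is a Gauss--Seidel sweep on an $A$-orthogonal basis.

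\begin{theorem}\label{main}
Let $f\not\equiv0$ be a nonnegative trigonometric polynomial in $d$ variables.
\begin{enumerate}
\item Suppose that every zero of $f$ is quasi-elliptic. Then the zero set has a finite number $q$ of components, and there are $q$ Galerkin V-cycles with Richardson smoothing with the following property. For every bounded open convex $\Omega$, applying them in succession to $T_\Omega(f)$ costs $O(N)$ operations and reduces the $A$-norm of the error by a factor $\rho<1$ that depends only on $f$. All coarse matrices have the form $T_{\Omega_k}(f_k)$, with scalar symbols of bounded degree. For $T_n(f)$ this is a cycle of V-type on a local hierarchy. (If $q=0$, take one Richardson step.)
\item Suppose that some zero of $f$ is not quasi-elliptic. Then $\rho_n\to1$ for all cycles of V-type on all local hierarchies for $T_n(f)$.
\end{enumerate}
\end{theorem}

The second result needs neither \eqref{local} nor a bound on the $\nu_k$. Define the work and the total overlap by
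\[
 W=\sum_k\nu_k\,\#\B_k,\qquad \Theta=\frac1N\sum_k\sum_{\varphi\in\B_k}\vol(\varphi).
\]
Thus $W$ charges one operation per unknown of the level at each relaxation. A local hierarchy has $\Theta=O(\log N)$.

\begin{theorem}\label{cost}
Let $f$ be as above and let $a,b>0$. Suppose that, for all small $t>0$, the set $\{x\in\T^d:t/2\le f(x)\le t\}$ has measure $\gtrsim t^a$, and every convex subset of $\{x\in\R^d:f(x)\le t\}$ has measure $\lesssim t^b$. Then there is $c>0$ such that, for large $n$, every cycle on every hierarchy for $T_n(f)$ satisfies
\[
 W\ge c\,\alpha(1-\rho_n)^2\,N\,n^{1-a-a/b}\,\Theta^{-1/b}.
\]
\end{theorem}

\section{Projector operators for quasi-elliptic zeros}\label{sec:proj}

In this section and the next, all zeros of $f$ are quasi-elliptic and $\Omega$ is bounded, open and convex.

\begin{lemma}\label{cosets}
The zero set is a disjoint union of finitely many cosets $Z_1,\dots,Z_q$ of subtori. For each $i$, after a translation and a change of variables in $GL_d(\Z)$, we have $Z_i=\{0\}\times\T^{d-d'}$ and $f(x',x'')\asymp\mu(x')$ for small $x'$, uniformly in $x''$. Here $\mu$ has the form \eqref{qe}, with $v_1,\dots,v_{d'}$ a basis of $\R^{d'}$.
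\end{lemma}

\begin{proof}
Near a zero $z$, the zero set coincides with $z+V_z$, where $V_z$ is the orthogonal complement of the $v_j$. By compactness there are finitely many components, and on each of them $V_z$ is a constant subspace $V$. The component is invariant under translation by $V$, and each orbit is open in it. It is therefore a single closed orbit, that is, a coset of a subtorus. Every subtorus is a coordinate subtorus in a suitable basis of $\Z^d$.

The function $\mu_z$ in \eqref{qe} is invariant under $V$, so \eqref{qe} holds with the same $\mu_z$, uniformly, at all zeros near $z$. Connectedness and compactness give one $\mu$ for the whole component.
\end{proof}

We fix a component and use these coordinates. All operators below act on the first $d'$ indices, separately on each slice $\{r''=\text{const}\}$. Slices of $\Omega$ are convex. We therefore write $x$ for $x'\in[-\pi,\pi)^{d'}$ and regard $x''$ as a parameter. Note that $f\lesssim\mu$ everywhere.

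\subsection{Choice of the size reduction}

Define a real matrix $D$ by $v_j\cdot Dx=R^{1/(2m_j)}\,v_j\cdot x$, so that $\mu(Dx)=R\mu(x)$. Fix $R\ge4$ so large that $\|D^{-1}\|\le1/(6d')$. The natural reduction would be $D^T$, which is generally not an integer matrix. We round it so that each level corrects the rounding error of the previous one.

\begin{lemma}\label{round}
There are integer matrices $M_0,M_1,\dots$, taken from a finite set, with $\|M_k^{-1}\|\le1/2$, such that the products $N_k=M_0\cdots M_{k-1}$ satisfy
\[
 N_k^T=S_kD^k,\qquad\|S_k-I\|\le1/2 .
\]
\end{lemma}

\begin{proof}
Start with $N_0=S_0=I$. Let $M_k^T=DS_k^{-1}+E_k$ be obtained by rounding each entry to a nearest integer, so that $\|E_k\|\le d'/2$. Then
\[
 S_{k+1}=M_k^TS_kD^{-1}=I+E_kS_kD^{-1},
\]
and the last term has norm at most $1/8$. From $M_k^T=S_{k+1}DS_k^{-1}$ we get $\|M_k\|\le3\|D\|$ and $\|M_k^{-1}\|\le3\|D^{-1}\|\le1/2$.
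\end{proof}

The reduction factor at level $k$ is $g_k=|\det M_k|\ge2$. We put $G_k=|\det N_k|\asymp(\det D)^k$.

\subsection{Choice of the projector}

The \emph{$M$-mirror points} of the origin are the nonzero points of $2\pi M^{-T}\Z^{d'}$ modulo $2\pi$. For each $M$ in our finite set choose representatives $\mathcal R_M$ of $\Z^{d'}/M\Z^{d'}$, and put
\[
 \sigma_M(x)=\Big|\frac1{|\det M|}\sum_{r\in\mathcal R_M}\ee^{\ii r\cdot x}\Big|^2\ \prod_{i=1}^{d'}\cos^2\frac{x^{(i)}}2 ,
\]
where the $x^{(i)}$ are the coordinates of $x$. The first factor comes from the Haar filter of a lattice tiling \cite{GM}. We have $\sigma_M(0)=1$ and $0\le\sigma_M<1$ elsewhere, and $\sigma_M$ vanishes at the mirror points. For an integer $J$ to be fixed, define
\[
 p_k=\sigma_{M_k}^J,\qquad \widehat{P_kc}(x)=g_k^{1/2}p_k(x)\,\hat c(M_k^Tx),\qquad \Pi_k=P_0\cdots P_{k-1}.
\]
Then
\[
 \widehat{\Pi_kc}(x)=G_k^{1/2}\Phi_k(x)\,\hat c(N_k^Tx),\qquad \Phi_k(x)=\prod_{j<k}p_j(N_j^Tx)\in[0,1].
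\]

Fix $0<\varepsilon<1$ such that $\varepsilon\|M_k\|\le1$ for all $k$, and such that $f\asymp\mu$ and $\sigma_{M_k}(x)\ge\exp(-|x|/\varepsilon)$ for $|x|\le\varepsilon$. For $x\ne0$ let $x_k\in[-\pi,\pi)^{d'}$ be $N_k^Tx$ reduced modulo $2\pi$. Call the index $k$ \emph{near} if $|x_k|<\varepsilon$, and \emph{far} otherwise. If $k$ is near, then $x_{k+1}=M_k^Tx_k$ without reduction, and $|x_{k+1}|\ge2|x_k|$. Hence there is a first far index. Let $Y_j$ be the set where it equals $j$, and let $Y_{\ge j}=\bigcup_{l\ge j}Y_l$. We have
\begin{equation}\label{orbit}
 x_j=N_j^Tx\ \text{ on }Y_{\ge j},\qquad |x_k|\le\varepsilon\,2^{k+1-j}\ \text{ on }Y_j\text{ for }k<j .
\end{equation}
In particular $x\mapsto x_j$ is injective on $Y_{\ge j}$.

\begin{lemma}\label{decay}
There is $\zeta<1$, independent of $J$, such that on $Y_j$
\[
 \mu\asymp R^{-j},\qquad \Phi_k\le\zeta^{J(k-j)}\quad(k\ge j),\qquad \Phi_k\ge\exp(-J2^{k+1-j})\quad(k\le j).
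\]
\end{lemma}

\begin{proof}
On $Y_j$ we have $\mu(x)=R^{-j}\mu(S_j^{-1}x_j)$ and $|x_j|\asymp1$, which gives the first claim. The third follows from \eqref{orbit} and the lower bound on $\sigma_M$.

For the second, split $j,\dots,k-1$ into runs, each made of a far index $i$ followed by $l\ge0$ near ones. Since $i$ is far, $\sigma_{M_i}(x_i)\le\zeta_0$ for a fixed $\zeta_0<1$. If $l\ge1$, then $|x_{i+1}|\le\varepsilon2^{1-l}$, so $x_i$ is within $\varepsilon2^{-l}$ of $2\pi M_i^{-T}\Z^{d'}$. As $i$ is far, the nearby point is a mirror point, and $\sigma_{M_i}(x_i)\le C2^{-l}$. Choose $\zeta\in[\zeta_0,1)$ with $\min(\zeta_0,C2^{-l})\le\zeta^{l+1}$ for all $l\ge1$, and multiply over the runs.
\end{proof}

We now fix $J>\max_jm_j$ so large that
\begin{equation}\label{tau}
 \tau:=\max\big(\zeta^J(\det D)^{1/2},\,2^{-J}\big)\le\frac1{2\sqrt R}.
\end{equation}

At the boundary we discard the columns that do not fit, in the spirit of the cutting matrices of \cite{ADS,DSS}. Let $\mathcal I\subset\Z^{d'}$ be a finite set containing the frequencies of all the $p_k$ and all the sets $\mathcal R_M$. Put
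\[
 \Omega_0=\Omega\cap\Z^d,\qquad\Omega_{k+1}=\{r:\ M_kr+\mathcal I\subset\Omega_k\}.
\]
Then $P_k$ maps the vectors supported in $\Omega_{k+1}$ injectively to vectors supported in $\Omega_k$. This restriction is the projector of our V-cycle. Since $\|N_k^{-1}N_j\|\le2^{j-k}$ for $j\le k$, there is $C$ with
\begin{equation}\label{support}
 \mathcal I+N_1\mathcal I+\dots+N_{k-1}\mathcal I\subset N_kB_C,\qquad B_1\subset N_kB_1 .
\end{equation}

\begin{proposition}\label{coarse}
The Galerkin matrix at level $k$ is $T_{\Omega_k}(f_k)$, where $f_0=f$ and
\[
 f_{k+1}(y)=\sum_{x:\ M_k^Tx=y\ (\mathrm{mod}\ 2\pi)}f_k(x)p_k(x)^2 .
\]
The degrees of the $f_k$ are bounded, $\#\Omega_k\le N/G_k$, and each column $\varphi$ of $\Pi_k$ has $\vol(\varphi)\lesssim G_k$.
\end{proposition}

\begin{proof}
The formula follows by substituting $y=M_k^Tx$ in $\int f_k|\widehat{P_kc}|^2$. If $r$ is a frequency of $f_{k+1}$, then $M_kr$ is a frequency of $f_kp_k^2$. As $\|M_k^{-1}\|\le1/2$, the degree in $x'$ stays bounded. The degree in $x''$ does not increase. The sets $M_kr+\mathcal R_{M_k}$, for $r\in\Omega_{k+1}$, are disjoint subsets of $\Omega_k$, so $\#\Omega_{k+1}\le\#\Omega_k/g_k$. The last claim follows from \eqref{support}.
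\end{proof}

The V-cycle of the component makes one pre-smoothing and one post-smoothing Richardson step at each level, with $\omega_k=1/\lambda_k$ and $\lambda_k=\|f_k\|_\infty$. The recursion stops when $\Omega_k$ is empty. By Proposition~\ref{coarse} its cost is $O(N)$. If $\B_k$ collects the level-$k$ basis vectors of all $q$ components, then \eqref{local} holds with $\eta=1/2$, and $\nu_k\le2q$.

\section{Proof of convergence}\label{sec:conv}

We use the subspace correction argument of \cite{BPWX,Xu}. It requires a strengthened Cauchy--Schwarz inequality and a stable decomposition. Below, $\|\cdot\|_Y$ is the norm of $L^2(Y)$.

\subsection{Interaction between levels}

\begin{lemma}\label{scs}
For all square summable $c$ and $c'$,
\begin{gather}
 \|\widehat{\Pi_kc}\|_{Y_j}\lesssim\tau^{k-j}\|c\|\quad(j<k),\qquad\|\widehat{\Pi_kc}\|_{Y_{\ge k}}\le\|c\|,\label{shell}\\
 |\langle\Pi_kc,\Pi_lc'\rangle_A|\lesssim2^{-|k-l|/2}R^{-(k+l)/2}\|c\|\,\|c'\|.\label{cs}
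\end{gather}
Moreover $\lambda_k\asymp R^{-k}$.
\end{lemma}

\begin{proof}
For $j\le k$ the matrix $N_k^TN_j^{-T}$ is integral, so it preserves the Haar measure. The injective substitution $x\mapsto x_j$ then gives
\[
 \int_{Y_{\ge j}}|\hat c(N_k^Tx)|^2\,dx\le\|c\|^2/G_j .
\]
Together with Lemma~\ref{decay}, this proves \eqref{shell}. By \eqref{tau} and $R\ge4$ we obtain, for every $j$,
\[
 R^{-j/2}\|\widehat{\Pi_kc}\|_{Y_j}\lesssim2^{-|k-j|}R^{-k/2}\|c\|.
\]
Since $f\lesssim R^{-j}$ on $Y_j$, summing over $j$ gives \eqref{cs}. The case $l=k$ gives $\lambda_k\lesssim R^{-k}$.

Conversely, $\lambda_k\ge\int f_k=G_k\int f\Phi_k^2$. For $k\ge1$, the set where $\varepsilon/2\le|N_{k-1}^Tx|<\varepsilon$ lies in $Y_{\ge k}$ and has measure $\asymp1/G_k$. On it $f\asymp R^{-k}$ and $\Phi_k\ge\ee^{-2J}$. Hence $\lambda_k\gtrsim R^{-k}$.
\end{proof}

\subsection{The boundary}

The next lemma controls the loss caused by the discarded columns.

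\begin{lemma}\label{hardy}
Fix $C$. Let $\Omega\subset\R^{d'}$ be bounded, open and convex, let $u$ be a grid vector supported in $\Omega+B_C$, and let $L_k=\{s\in\Z^{d'}:s+N_kB_C\not\subset\Omega\}$. Then, uniformly in $\Omega$,
\[
 \sum_{k\ge0}R^{-k}\sum_{s\in L_k}|u_s|^2\lesssim\int\mu|\hat u|^2 .
\]
\end{lemma}

\begin{proof}
The directions $v_j$ need not be lattice directions, so we pass to the continuum. Let $\beta$ be the tensor product B-spline of order $J$ supported in $[0,J]^{d'}$, and put $U=\sum_su_s\beta(\cdot-s)$. The local linear independence of B-splines gives $|u_s|^2\lesssim\int_{s+[0,1]^{d'}}|U|^2$. For $x\in[-\pi,\pi)^{d'}$ and $0\ne l\in\Z^{d'}$,
\[
 |\hat\beta(x+2\pi l)|^2\lesssim|x|^{2J}\prod_i(1+|l_i|)^{-2J}.
\]
Since $J>\max m_j$, it follows that $\sum_l\mu(x+2\pi l)|\hat\beta(x+2\pi l)|^2\lesssim\mu(x)$. By Plancherel's theorem,
\begin{equation}\label{cont}
 \sum_j\|\partial_{v_j}^{m_j}U\|_{L^2}^2\lesssim\int\mu|\hat u|^2 .
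\end{equation}

Take $C'$ such that the convex set $\Omega'=\Omega+B_{C'}$ contains $\supp u+[0,J]^{d'}$. For $\xi\in\Omega'$ let $\delta_j(\xi)=\min\{|t|:\xi+tv_j\notin\Omega'\}$. Hardy's inequality on each line parallel to $v_j$ gives
\begin{equation}\label{hardyline}
 \int_{\Omega'}\delta_j^{-2m_j}|U|^2\lesssim\|\partial_{v_j}^{m_j}U\|_{L^2}^2 .
\end{equation}

Let $s\in L_k\cap\supp u$ and $\xi\in s+[0,1]^{d'}$. By a separating hyperplane, each point outside $\Omega$ is within $C'$ of a point outside $\Omega'$. So \eqref{support} gives $\xi+N_kB_{C_1}\not\subset\Omega'$ for a fixed $C_1$. Now $N_k=(D^T)^kS_k^T$ and $D^Tv_j=R^{1/(2m_j)}v_j$. Hence $N_kB_{C_1}$ lies in the convex hull of the points $\pm C_2R^{k/(2m_j)}v_j$, for a fixed $C_2$. By convexity, $\delta_j(\xi)\le C_2R^{k/(2m_j)}$ for some $j$. Summing a geometric series yields
\[
 \sum_{k:\ s\in L_k}R^{-k}\lesssim\sum_j\delta_j(\xi)^{-2m_j}.
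\]
Multiply by $|U(\xi)|^2$, integrate over the cell, sum over $s$, and apply \eqref{hardyline} and \eqref{cont}.
\end{proof}

\subsection{Stable decomposition}

\begin{proposition}\label{stable}
Fix $C$. Suppose that, on each slice, $u$ is supported within distance $C$ of the corresponding slice of $\Omega$. Then $u=\sum_{k\ge0}\Pi_kb_k$, where $b_k$ is supported in $\Omega_k$ for $k\ge1$, and
\[
 \sum_kR^{-k}\|b_k\|^2\lesssim\int\mu|\hat u|^2 .
\]
\end{proposition}

\begin{proof}
By Parseval's identity in $x''$, it is enough to treat one slice. Put
\[
 \Psi_k=\Phi_k\sum_{i=0}^{J-1}(1-\Phi_k^2)^i ,
\]
so that $\Psi_0=1$, $0\le\Psi_k\le J\Phi_k$ and $\Phi_k\Psi_k=1-(1-\Phi_k^2)^J$. Define $c_k$ by filtering $u$ with $G_k^{1/2}\Psi_k$ and sampling on $N_k\Z^{d'}$. Equivalently,
\[
 \hat c_k(y)=G_k^{-1/2}\sum_{x:\ x_k=y}\Psi_k(x)\hat u(x).
\]
The map $u\mapsto c_k$ is the adjoint of the operator obtained from $\Pi_k$ by replacing $\Phi_k$ with $\Psi_k$. By \eqref{shell}, $\|c_k\|\lesssim\|u\|$.

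Let $d_k=c_k-P_kc_{k+1}$. We claim that
\begin{equation}\label{detail}
 \|d_k\|\lesssim\sum_j\tau^{|k-j|}\|\hat u\|_{Y_j}.
\end{equation}
By linearity we may suppose that $\hat u$ is supported in one $Y_j$. If $j\le k$, the claim follows from the adjoint form of \eqref{shell} and $\|P_k\|\lesssim1$.

If $j>k$, the maps $x\mapsto x_k$ and $x\mapsto x_{k+1}$ are injective on $Y_j$. Thus $\hat d_k$ vanishes except at the points $x_k$ and $x_k+\gamma$, with $x\in Y_j$ and $\gamma$ an $M_k$-mirror point. There
\begin{align*}
 \hat d_k(x_k)&=G_k^{-1/2}\,\frac{\Phi_k\Psi_k-\Phi_{k+1}\Psi_{k+1}}{\Phi_k}(x)\,\hat u(x),\\
 \hat d_k(x_k+\gamma)&=-G_k^{-1/2}\,p_k(x_k+\gamma)\Psi_{k+1}(x)\,\hat u(x).
\end{align*}
The fraction is $O(2^{-J(j-k)})$ by the last estimate of Lemma~\ref{decay}. By \eqref{orbit}, so is $p_k(x_k+\gamma)=O(|x_k|^J)$. The Jacobian of $x\mapsto x_k$ is $G_k$, and \eqref{detail} follows. From \eqref{tau} and Young's inequality we get
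\begin{equation}\label{free}
 \sum_kR^{-k}\|d_k\|^2\lesssim\sum_jR^{-j}\|\hat u\|_{Y_j}^2\asymp\int\mu|\hat u|^2 .
\end{equation}

Now put $\tilde c_0=c_0=u$. For $k\ge1$ let $\tilde c_k$ be $c_k$ with its entries outside $\Omega_k$ set to zero. Define $b_k=\tilde c_k-P_k\tilde c_{k+1}$. These vectors have the required supports, they vanish for large $k$, and $\sum\Pi_kb_k$ telescopes to $u$.

If $r\notin\Omega_k$, then by \eqref{support} the set $N_kr+N_kB_{C_1}$ contains a point outside $\Omega$. For a suitable fixed $C_1$, the entry $(c_k)_r$ depends only on the values of $u$ in that set. Hence $c_k-\tilde c_k$ depends only on the restriction of $u$ to $L_k$, defined with the constant $\max(C,2C_1)$. Therefore
\[
 \|c_k-\tilde c_k\|^2\lesssim\sum_{s\in L_k}|u_s|^2 .
\]
Since $\|b_k\|\lesssim\|d_k\|+\|c_k-\tilde c_k\|+\|c_{k+1}-\tilde c_{k+1}\|$, the result follows from \eqref{free} and Lemma~\ref{hardy}.
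\end{proof}

\subsection{V-cycle convergence}

\begin{proof}[Proof of Theorem~\ref{main}, part 1]
Only the convergence factor remains to be estimated. If $q=0$, then $f\asymp1$ and there is nothing to prove. Let $q\ge1$, write $Z_i=z_i+H_i$ with $H_i$ a subtorus, and let $\mu_i$ be the weight of $Z_i$, viewed as a function on $\T^d$.

We first separate the components. For $l\ne i$ we have $z_i-z_l\notin H_i+H_l$. So some character is trivial on $H_i+H_l$ and takes different values on $Z_i$ and $Z_l$. A product of affine functions of such characters gives an $H_i$-invariant trigonometric polynomial $\tilde\chi_i$ that equals $1$ on $Z_i$ and $0$ on the other components. Let $m$ be the largest of all the exponents $m_j$, and put $\chi_i=(1-(1-\tilde\chi_i)^m)^m$. Since $f\gtrsim\operatorname{dist}(\cdot,\bigcup_lZ_l)^{2m}$, we have
\[
 \mu_i|\chi_i|^2\lesssim f,\qquad\Big|1-\sum_i\chi_i\Big|^2\lesssim f .
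\]

Let $e_0$ be the initial error, and define $u_i$ by $\hat u_i=\chi_i\hat e_0$. By invariance, $\chi_i$ acts within the slices of the $i$th component, so Proposition~\ref{stable} applies to $u_i$. Collect $e_0-\sum u_i$ and the $q$ terms of level zero into one vector. Its Euclidean norm is $\lesssim\|e_0\|_A$. It is supported in $\Omega_0$, because $e_0$ and all the other terms are.

Number the smoothing steps of the $q$ V-cycles by $s=1,\dots,S$. Let $\Pi^{(s)}$ and $\lambda^{(s)}$ belong to step $s$, with $\Pi^{(s)}$ restricted to its coarse grid. Assign each term of the decomposition to the first visit of its grid, and zero to the other visits. Since $\lambda_k\asymp R^{-k}$, we have shown that
\[
 e_0=\sum_s\Pi^{(s)}b^{(s)},\qquad X^2:=\sum_s\lambda^{(s)}\|b^{(s)}\|^2\lesssim\|e_0\|_A^2 .
\]
Step $s$ is $e_s=e_{s-1}-\Pi^{(s)}y^{(s)}$, where $\lambda^{(s)}y^{(s)}=(\Pi^{(s)})^HAe_{s-1}$. It lowers the squared $A$-norm by at least $\lambda^{(s)}\|y^{(s)}\|^2$. Thus
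\[
 Y^2:=\sum_s\lambda^{(s)}\|y^{(s)}\|^2\le\|e_0\|_A^2-\|e_S\|_A^2 .
\]
Writing $e_0=e_{s-1}+\sum_{t<s}\Pi^{(t)}y^{(t)}$, we find
\[
 \|e_0\|_A^2=\sum_s\lambda^{(s)}(b^{(s)})^Hy^{(s)}+\sum_{t<s}\langle\Pi^{(t)}y^{(t)},\Pi^{(s)}b^{(s)}\rangle_A .
\]
The first sum has modulus at most $XY$. In the second, the pairs from the same V-cycle contribute $O(XY)$ by \eqref{cs}, since each level occurs twice. The pairs from two different V-cycles add up to the $A$-product of two complete sums, whose $A$-norms are $O(Y)$ and $O(X)$, again by \eqref{cs}. Hence $\|e_0\|_A^2\le C(\|e_0\|_A^2-\|e_S\|_A^2)$, with $C$ depending only on $f$.
\end{proof}

\section{Pathologies that no size reduction eliminates}\label{sec:path}

We now drop the assumption on the zeros and take $A=T_n(f)$. With a vector $\varphi\ne0$ we associate the probability density
\[
 h_\varphi=f\,|\hat\varphi|^2/\|\varphi\|_A^2 ,
\]
which describes how its energy is distributed over the frequencies. The argument has three steps. In a convergent cycle these densities must cover the frequencies. A single vector is effective on a convex cell of frequencies only where $f$ is comparable to its maximum on the cell. Near a zero that is not quasi-elliptic, too many cells are needed.

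\subsection{A necessary condition for convergence}

The following dimension count resembles Landau's density argument \cite{Lan}. Put $\nu_\varphi=\nu_k$ for $\varphi\in\B_k$. A vector that occurs on several levels is counted once for each.

\begin{proposition}\label{cover}
Consider a cycle with convergence factor $\rho_n$, and split the vectors of its hierarchy into two classes $\mathcal S$ and $\mathcal D$. There is a function $\kappa\ge0$ with $\int\kappa\le\#\mathcal D$ such that, for all $x$,
\[
 \sum_{\varphi\in\mathcal S}\nu_\varphi h_\varphi(x)\ge\alpha(1-\rho_n)^2\Big(\frac{Nf(x)}{f(x)+C/n}-\kappa(x)\Big),
\]
where $C$ depends only on $f$.
\end{proposition}

\begin{proof}
The operator $\mathcal Te=\sum_{\mathcal S}\nu_\varphi\langle e,\varphi\rangle_A\,\varphi/\|\varphi\|_A^2$ is self-adjoint and nonnegative for the $A$-product. Let $e$ be $A$-orthogonal to $\mathcal D$, and run the cycle on $e$. Summed over all steps, \eqref{relax} gives $\sum|c_\varphi|^2\|\varphi\|_A^2\le\|e\|_A^2/\alpha$. By the Cauchy--Schwarz inequality,
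\[
 (1-\rho_n)\|e\|_A^2\le|\langle e-e_{\rm out},e\rangle_A|\le\alpha^{-1/2}\|e\|_A\,\langle\mathcal Te,e\rangle_A^{1/2}.
\]
By the minimax principle, at most $\#\mathcal D$ eigenvalues of $\mathcal T$ lie below $\vartheta=\alpha(1-\rho_n)^2$. Let $w_i$ be corresponding $A$-orthonormal eigenvectors, and put $\kappa=\sum_ih_{w_i}$.

Let $k_x$ be the vector with $\hat e(x)=\langle e,k_x\rangle_A$ for all $e$. Then
\[
 \sum_{\mathcal S}\nu_\varphi h_\varphi(x)=f(x)\langle\mathcal Tk_x,k_x\rangle_A\ge\vartheta\big(f(x)\|k_x\|_A^2-\kappa(x)\big).
\]
The vector $e_r=\ee^{-\ii r\cdot x}$ has $\hat e(x)=N$ and $\|e\|_A^2\le N(f(x)+C/n)$. Hence $\|k_x\|_A^2\ge N/(f(x)+C/n)$.
\end{proof}

\subsection{What one basis vector can do}

The next lemma is an uncertainty principle in the spirit of \cite{Fef}. Its proof uses the division argument of Malgrange \cite{Mal}.

\begin{lemma}\label{uncert}
For every finitely supported $\varphi\ne0$ there are an invertible real matrix $L$ and a periodic function $h^*\ge0$ with
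\[
 |\det L|\lesssim\vol(\varphi),\qquad\|L^{-1}\|\lesssim1,\qquad\int_{\T^d}h^*\lesssim1,
\]
such that, with $Q=L^{-T}[-1,1]^d$,
\[
 h^*(x)\asymp h^*(y)\ \text{ if }x-y\in Q,\qquad h_\varphi(x)\lesssim\frac{f(x)}{\max_{x+Q}f}\,h^*(x).
\]
The constants depend only on $f$.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of $\supp\varphi+[0,1]^d$. John's ellipsoid theorem gives $L$ with $K-K\subset L[-1,1]^d$ and $|\det L|\lesssim\vol(\varphi)$. Since $[-1,1]^d\subset K-K$, the matrix $L^{-1}$ is bounded. Define
\[
 h^*(x)=\int_{\R^d}h_\varphi(x+L^{-T}v)(1+|v|)^{-d-1}\,dv .
\]
Only the last inequality of the statement needs proof.

The exponential sum $H(v)=h_\varphi(x+L^{-T}v)$ is nonnegative, and its frequencies lie in a cube that depends only on $f$. It is therefore reproduced by convolution with a fixed kernel whose Fourier transform is smooth and compactly supported. That kernel is entire and decreases rapidly in every strip around $\R^d$. So $|H(v)|\lesssim h^*(x)$ for all complex $v$ with $|v|_\infty\le2$.

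Fix $w\in Q$ with $f(x+w)>0$, and let $\psi(s)=f(x+sw)$ for $s\in\mathbb C$. We claim that $|\psi|\gtrsim\psi(1)$ on some circle $|s|=r$ with $1\le r\le2$. Indeed, $\psi$ solves an equation $\prod_{j=1}^{l}(\partial_s-\ii\omega_j)\psi=0$, where $l$ is the number of terms of $f$ and the $\omega_j$ lie in a fixed bounded interval. Consider all solutions of such equations, normalized by $\max_{j<l}|\psi^{(j)}(0)|=1$. They form a compact family of nonzero entire functions, and each has a circle of this kind free of zeros. The claim follows by compactness.

The function $s\mapsto|\hat\varphi(x+sw)|^2/\|\varphi\|_A^2$ extends from $\R$ to an entire function, whose product with $\psi(s)$ is $H(sL^Tw)$. The maximum principle on the circle gives
\[
 |\hat\varphi(x)|^2/\|\varphi\|_A^2\lesssim h^*(x)/f(x+w).
\]
Multiply by $f(x)$ and choose the best $w$.
\end{proof}

\subsection{Zeros that are not quasi-elliptic}

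Call a polynomial $F$ \emph{nondegenerate} if $\partial_vF\not\equiv0$ for every real $v\ne0$. Given weights $a_j>0$, let $\Delta_t=\operatorname{diag}(t^{a_j})$. The following choice of weights is a linear version of the multitype construction \cite{Cat,Sch}.

\begin{lemma}\label{principal}
Let $z$ be a zero of $f$ that is not quasi-elliptic. There are linear coordinates $u=(u',u'')$, with $u'\in\R^{d'}$, and positive rational weights for $u'$, such that
\[
 t^{-1}f\big(z+(\Delta_tu',0)\big)\to F(u')\qquad(t\to0^+)
\]
locally uniformly. The limit $F$ is a nonnegative nondegenerate polynomial, satisfies $F(\Delta_tu')=tF(u')$, and vanishes at some point other than the origin.
\end{lemma}

\begin{proof}
Consider the monomials in the Taylor series of $f(z+u)$. We maintain a splitting $u=(u',u'')$, rational weights $a_j$ for $u'$, and a common rational weight $b$ for $u''$, with $0<b\le\min a_j$. We require that all monomials have weight at least one, and that those of weight one form a nondegenerate polynomial $F$ in $u'$ alone. This holds initially with $u'$ empty and $b=2$.

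If all monomials still have weight at least one when $u''$ is given weight zero, we stop. Otherwise let $b'$ be the maximum of $(1-a\cdot\gamma')/|\gamma''|$ over the monomials $(u')^{\gamma'}(u'')^{\gamma''}$ with $a\cdot\gamma'<1$. There are finitely many such $\gamma'$, so the maximum is attained, and $0<b'<b$. With the weight $b'$, the monomials of weight one form a polynomial $\tilde F$ that involves $u''$ and satisfies $\tilde F(u',0)=F(u')$.

Suppose that $\partial_{(v',v'')}\tilde F=0$. As $b'$ differs from all the $a_j$, comparing weights gives $\partial_{v'}\tilde F=0$. Setting $u''=0$ gives $v'=0$. Thus the directions along which $\tilde F$ is constant form a proper subspace of the $u''$-space. We keep this subspace as the new $u''$-space, move a complement to $u'$ with weight $b'$, and replace $b$ by $b'$. The requirements are preserved, and the process stops after at most $d$ steps.

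At the end, every monomial of $f(z+u)-F(u')$ either has weight greater than one in $u'$, or has weight one in $u'$ and involves $u''$. By Dickson's lemma, this difference is a finite sum of such monomials multiplied by analytic functions. It is therefore $o(\sum_j|u'_j|^{1/a_j})$ as $u\to0$. This gives the limit and $F\ge0$.

If $F$ vanished only at the origin, its restrictions to the axes would show that each $1/a_j$ is an even integer. Homogeneity would give $F\asymp\sum_j|u_j'|^{1/a_j}$, and $z$ would be quasi-elliptic.
\end{proof}

The next lemma is the geometric reason for the failure.

\begin{lemma}\label{hidden}
Let $F$ be as in Lemma~\ref{principal}. For every integer $\Lambda$ there are points $y_1,\dots,y_\Lambda$ with $F(y_i)=1$ such that the maximum of $F$ on each segment $[y_i,y_j]$, $i\ne j$, exceeds $\Lambda+2$.
\end{lemma}

\begin{proof}
By Euler's identity, $\Sigma=\{F=1\}$ is a smooth hypersurface. It is unbounded, as one sees by dilating points close to a nonzero root of $F$. Choose $y_i\in\Sigma$ with $|y_i|\to\infty$ and $y_i/|y_i|\to v$. We claim that
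\[
 \Sigma_v=\{y\in\Sigma:\ F(y+sv)=1\text{ for all real }s\}
\]
has empty interior in $\Sigma$.

Suppose not. In linear coordinates $(s,w)$ with $s$ along $v$, write $F-1=\sum_lc_l(w)s^l$. The common real zeros of the $c_l$ then have codimension one in the $w$-space. So the $c_l$ have a nonconstant common factor $h$ over $\mathbb C$. Thus $h$ divides $F-1$, $\partial_vh=0$, and $h(0)\ne0$.

Let $m$ be a common denominator of the weights. For $y\in\Sigma$, the polynomial $\lambda\mapsto h(\Delta_{\lambda^m}y)$ divides $\lambda^m-1$ and has constant term $h(0)$. There are only finitely many such polynomials. By continuity it equals a fixed $H(\lambda)$ for all $y$ in some nonempty open part of $\Sigma$. The dilates of this part fill an open set, on which $h=H(F^{1/m})$. As $h$ is not constant, neither is $H$. Differentiating along $v$ gives $\partial_vF=0$ on a nonempty open set, and hence everywhere. This contradicts nondegeneracy and proves the claim.

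We may therefore move each $y_i$ by at most one within $\Sigma$ so that $y_i\notin\Sigma_v$. Then $s\mapsto F(y_i+sv)$ is a nonconstant nonnegative polynomial, so it is unbounded for $s>0$. As $j\to\infty$, the segments $[y_i,y_j]$ approach every point of this ray. Hence $\max_{[y_i,y_j]}F\to\infty$ for each fixed $i$, and a sufficiently sparse subsequence has the required property.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
Fix $\Lambda$. The implied constants in this proof do not depend on it. With the points of Lemma~\ref{hidden}, put
\[
 t_l=4^{-l},\qquad x_{l,i}=z+(\Delta_{t_l}y_i,0),\qquad T<l\le2T,\quad1\le i\le\Lambda .
\]
Let $X_u$ be the family of the $\Lambda T$ points $x_{l,i}+u$, where $|u|\le\delta:=4^{-2T}/(4\|\nabla f\|_\infty)$. Choose $T$ large, depending on $\Lambda$. By Lemma~\ref{principal}, all these points are within distance one of $z$, and
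\begin{equation}\label{config}
 \tfrac12t_l\le f(x_{l,i}+u)\le2t_l,\qquad\max_{[x_{l,i}+u,\;x_{l,j}+u]}f\ge\Lambda t_l\quad(i\ne j).
\end{equation}

We first show that every vector $\varphi$ satisfies
\begin{equation}\label{sieve}
 \sum_{x\in X_u}h_\varphi(x)\lesssim\vol(\varphi).
\end{equation}
Take $L$ from Lemma~\ref{uncert}, and tile $\R^d$ by the cells $L^{-T}(j+[0,1)^d)$, $j\in\Z^d$. Let $\mathcal C$ be a cell and $f_{\mathcal C}=\sup_{\mathcal C}f$. If $\mathcal C$ contains exactly one point of index $l$, then $t_l\le2f_{\mathcal C}$. If it contains more, then $\Lambda t_l\le f_{\mathcal C}$, by convexity and \eqref{config}. Consequently
\[
 \sum_{x\in X_u\cap\mathcal C}\frac{f(x)}{f_{\mathcal C}}\le\sum_{t_l\le2f_{\mathcal C}}\frac{2t_l}{f_{\mathcal C}}+\sum_{\Lambda t_l\le f_{\mathcal C}}\frac{2\Lambda t_l}{f_{\mathcal C}}\le8 .
\]
For $x\in\mathcal C$ we have $\mathcal C\subset x+Q$. So Lemma~\ref{uncert} bounds the contribution of $\mathcal C$ to \eqref{sieve} by a constant times $|\det L|\int_{\mathcal C}h^*$. The cells that meet $X_u$ lie in a fixed bounded set. Summing over them proves \eqref{sieve}.

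Apply Proposition~\ref{cover}, with $\mathcal S$ the levels $k\le k_0$ and $\mathcal D$ the remaining ones. By \eqref{local}, $\#\mathcal D\lesssim\eta^{k_0}N$. Thus the mean of $\kappa$ over any ball of radius $\delta$ is $\lesssim\delta^{-d}\eta^{k_0}N$. We can choose $k_0\lesssim T$ so that this mean is at most $N/4$. For all large $n$, \eqref{config} gives $f/(f+C/n)\ge1/2$ on every $X_u$.

Now sum the inequality of Proposition~\ref{cover} over $X_u$ and average over $u$. By \eqref{sieve}, \eqref{local} and the bound on the $\nu_k$,
\[
 \alpha(1-\rho_n)^2\,\Lambda T\,\frac N4\lesssim\sum_{k\le k_0}\nu_k\sum_{\varphi\in\B_k}\vol(\varphi)\lesssim TN .
\]
Hence $\limsup_n(1-\rho_n)^2\lesssim1/\Lambda$. Since $\Lambda$ is arbitrary, $\rho_n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cost}]
Let $t=1/n$ and $Y=\{t/2\le f\le t\}$. Put $V=C_1\Theta t^{-a}$, and let $\mathcal D$ consist of the vectors with $\vol(\varphi)>V$. Then $\#\mathcal D\le Nt^a/C_1$. On $Y$ we have $f/(f+C/n)\gtrsim1$. For a large fixed $C_1$, integrating Proposition~\ref{cover} over $Y$ therefore gives
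\[
 \alpha(1-\rho_n)^2Nt^a\lesssim\sum_{\varphi\in\mathcal S}\nu_\varphi\int_Yh_\varphi .
\]
For $\varphi\in\mathcal S$ we have $1\le\vol(\varphi)\le V$, and the convex set $x+Q$ of Lemma~\ref{uncert} has measure $\gtrsim1/V$. The hypothesis on convex subsets gives $\max_{x+Q}f\gtrsim V^{-1/b}$. By that lemma, $\int_Yh_\varphi\lesssim tV^{1/b}$. The right-hand side above is thus $\lesssim WtV^{1/b}$, which proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Symbols with an optimal method}

For $d=1$ every zero is quasi-elliptic, so part 1 of Theorem~\ref{main} covers all banded symbols. For $d=2$ and any real $\gamma$, the symbol
\[
 f(x,y)=(\sin y-\gamma\sin x)^2+(2-\cos x-\cos y)^2
\]
vanishes only at the origin, where $f\asymp(y-\gamma x)^2+x^4$. A single V-cycle with Richardson smoothing is optimal, even when $\gamma$ is irrational and no grid line follows the anisotropy. The symbol
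\[
 (1-\cos(x-y))(2+\cos x-\cos y)
\]
is also covered. It vanishes on a whole line through the origin, and at $(\pi,0)$, which is a mirror point of the origin for $g=2$.

\subsection{Symbols without one}

The real symmetric matrices generated by
\[
 f(x,y)=(1-\cos x)(1-\cos y)+(2-\cos x-\cos y)^3
\]
have a symbol with a single zero, near which $f\gtrsim(x^2+y^2)^3$. At a quasi-elliptic zero, the lowest homogeneous Taylor term vanishes exactly on a linear subspace. Here that term is $x^2y^2/4$. So no cycle of V-type on a local hierarchy converges uniformly.

For a stronger failure, consider
\[
 f_*(x,y)=(\sin y-\sin^2x)^2+(2-\cos x-\cos y)^3 ,
\]
which again vanishes only at the origin. In the local coordinates $x$ and $w=\sin y-\sin^2x$ we have $f_*=(w^2+x^6/8)(1+o(1))$. Thus $\{ct\le f_*\le t\}$ has measure $\asymp t^{2/3}$ for each fixed $c\in(0,1)$.

Up to a period, a convex subset of $\{f_*\le t\}$ lies within vertical distance $O(t^{1/2})$ of the curve $y=\arcsin(\sin^2x)$, whose second derivative is close to $2$. Comparing two of its points with their midpoint shows that its horizontal extent is $O(t^{1/4})$. Its area is therefore $O(t^{3/4})$.

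For $f=f_*^{12}$, Theorem~\ref{cost} applies with $a=1/18$ and $b=1/16$. On every local hierarchy we obtain
\[
 W\gtrsim(1-\rho_n)^2\,N^{1+1/36}(\log N)^{-16}.
\]
Hence no size reduction and no number of recursive calls gives a cycle of point relaxations on a local hierarchy with both linear cost and uniform convergence.

\section{Conclusions and future work}\label{sec:final}

For banded multilevel Toeplitz matrices, quasi-ellipticity of the zeros is the exact condition for the existence of a uniformly convergent V-type cycle of point relaxations on a local hierarchy. Whenever any such cycle exists, one can be built from the symbol with level-dependent lattice reductions. Within this class, unstructured coarsening therefore reaches no further symbols.

The lower bounds do not cover block smoothers of unbounded size, or polynomial and Krylov acceleration inside the recursion. Part 2 of Theorem~\ref{main} also does not cover methods whose overlap grows with the level, such as multiple semicoarsening \cite{GO} and wave-ray multigrid \cite{BL}. It remains to characterize the symbols for which some linear-cost cycle with $\theta>1$ recursive calls converges uniformly, and to treat matrix-valued symbols. The parameters $R$ and $J$ were chosen to simplify the proof and may be large; their practical tuning has not been studied here.

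\end{document}
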